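\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\def\C{\mathbb{C}}\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}
\def\E{\mathbf{E}}\def\P{\mathbf{P}}\def\one{\mathbf{1}}
\def\cE{\mathcal{E}}\def\cO{\mathcal{O}}\def\cG{\mathcal{G}}
\def\cF{\mathcal{F}}\def\cD{\mathcal{D}}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\gap}{\mathrm{gap}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Overtaking of eigenvalues for IGinUE]{Overtaking, diffusion and mixing of the eigenvalues for the weakly non-unitary induced Ginibre dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

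\begin{abstract}
The eigenvalues of a unitary Brownian motion keep their cyclic order forever. We determine how fast this order is lost when the matrix is not quite unitary. We consider the stationary Langevin dynamics of the $N\times N$ induced Ginibre unitary ensemble with parameter $\alpha$, whose eigenvalue covariations are the eigenvector overlaps, and we put $\rho=N/\sqrt\alpha$.

For bounded $\rho$, $N\ge3$ and large $\alpha$, the spectral gap of the process with labelled eigenvalues, on observables invariant under unitary conjugation, is of order $\rho^3/N^2$. For all $\alpha\ge N\ge2$, the self-diffusion constant of one eigenvalue along the annulus is of order $N^{-1}+\rho+\rho^2$. In the weakly non-unitary regime, where $\rho$ has a finite positive limit, finitely many eigenangles converge to independent Brownian motions on a time scale of order $N^2$. Finally, for a unitary Brownian motion times almost any fixed matrix, we give nearly matching bounds on the angular mean square displacement, at all times, in terms of the mean overlap.
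\end{abstract}

\maketitle

\section{Introduction}
Dyson's Brownian motion \cite{Dyson} moves the eigenvalues of a unitary matrix in single file. Their cyclic order is conserved, and in the infinite system the mean square displacement of a tagged particle grows only logarithmically in time \cite{Spohn}; see also \cite{Osada}. The eigenvalues of a non-normal matrix move in the plane. Their motion is governed by the overlaps of the left and right eigenvectors, introduced by Chalker and Mehlig \cite{CM}. The stochastic equations were derived in \cite{BD,GW,EKY}. For the Ginibre ensemble, Bourgade and Dubach \cite[Corollary 1.6]{BD} proved that a bulk eigenvalue spreads diffusively for times $t<N^{-c}$, and they predicted independent Brownian limits. Space-time fluctuations of linear statistics were obtained in \cite{BCH}, and the motion of the extreme moduli in \cite{Radius}.

The induced Ginibre unitary ensemble (IGinUE) \cite{Fischmann} connects these two situations. When its parameter $\alpha$ is of order $N^2$, the spectrum fills an annulus whose width is comparable to the spacing of the eigenvalues \cite{BS}. This is the weakly non-unitary regime. Noda \cite{Noda} extended to IGinUE the determinantal structure of the overlaps found by Akemann, Tribe, Tsareas and Zaboronski \cite{ATTZ}. He showed that the overlaps are of order one in this regime, and he proposed to study the corresponding stochastic dynamics.

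In this paper we take up that problem at equilibrium. We ask whether eigenvalues overtake each other, how fast one of them travels, and how long it takes to forget the order of all of them. Put $\rho=N/\sqrt\alpha$. Our main results are that the labels relax in time $N^2/\rho^3$ for bounded $\rho$, that the self-diffusion constant is of order $N^{-1}+\rho+\rho^2$ for $\alpha\ge N$, and that tagged eigenvalues become independent Brownian motions on the circle when $\rho>0$ is fixed. The odd powers are noteworthy. The mean overlap is about $1+\rho^2/6$, so for small $\rho$ and large $N$ the diffusion constant is much smaller than the mean overlap, and much larger than its excess over $1$.

We are not aware of earlier rigorous results on this dynamical crossover. A non-unitary Dyson motion appears in the physics paper \cite[Appendix B]{WAG}. Spectral gaps for the gradient dynamics of the Ginibre Coulomb gas, which is a different process, were recently found for symmetric observables \cite{Chafai,Suzuki}. Such observables do not see the labels.

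We use the variational description of self-diffusion \cite{KV}, the forward-backward martingale decomposition \cite{LZ}, the method of canonical paths \cite{DS}, and the theorem of Caputo, Liggett and Richthammer on the interchange process \cite{CLR}. To these we add a comparison of the matrix dynamics with an interchange process on a random graph drawn on the spectrum, and an explicit divergence-free vector field built from the eigenvectors. The upper bounds rest on the determinantal structure of \cite{ATTZ,Noda}.

\subsubsection*{Organization of the paper}
Section~\ref{s2} introduces the ensemble and its dynamics, and Section~\ref{s3} states the results. The spectral gap is treated in Section~\ref{s4}, self-diffusion in Section~\ref{s5}, and the scaling limit in Section~\ref{s6}.

\section{Preliminaries}\label{s2}
We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$. A Gamma variable of shape $b$ is denoted by $\gamma_b$. Throughout,
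\[
a=\sqrt\alpha,\qquad \rho=N/a .
\]

\subsection{Induced Ginibre unitary ensemble and its overlaps}
For real $\alpha>0$, IGinUE is the law on $\C^{N\times N}$ with density proportional to $|\det A|^{2\alpha}e^{-\Tr A^*A}$. We label its eigenvalues $z_j=|z_j|e^{i\theta_j}$ uniformly at random. In the corresponding Schur form of $A$, the diagonal $\boldsymbol z=(z_1,\dots,z_N)$ has density proportional to
\begin{equation}\label{jpdf}
\prod_{i<j}|z_i-z_j|^2\prod_jW(z_j),\qquad W(z)=|z|^{2\alpha}e^{-|z|^2}.
\end{equation}
The entries above the diagonal are independent standard complex Gaussians, independent of $\boldsymbol z$ \cite{Fischmann}. The eigenvalues form a determinantal process with intensity
\[
\varrho(z)=\frac{W(z)}{\pi}\sum_{k=0}^{N-1}\frac{|z|^{2k}}{\Gamma(k+\alpha+1)}\le\frac1\pi .
\]
For any determinantal process with Hermitian kernel and intensity $\varrho'$, the correlation functions are bounded by products of $\varrho'$. Hence, for $g\ge0$ and for the number $n$ of points in a set,
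\begin{equation}\label{dpp}
\E\prod_j(1+g(z_j))\le\exp\int g\varrho',\qquad \E n^2\le \E n+(\E n)^2 .
\end{equation}

Let $P_j$ be the spectral projection of $A$ at $z_j$. The overlaps are $\cO_{i,j}=\Tr P_iP_j^*$. Given $\boldsymbol z$,
\begin{equation}\label{prod}
\cO_{1,1}\overset d=\prod_{j\ge2}\Bigl(1+\frac{E_j}{|z_1-z_j|^2}\Bigr)
\end{equation}
with independent standard exponential variables $E_j$ \cite[Theorem 2.2]{BD}, \cite[Section 2]{Noda}. We need two consequences. First, the overlap-weighted one-point function computed in \cite[Section 4.1]{Noda}, expanded in powers of $|z_1|^2$, gives
\begin{equation}\label{mean}
\E\bigl[\cO_{1,1}\,g(|z_1|^2)\bigr]=\frac1N\sum_{k=1}^N\Bigl(1+\frac{k(N-k)}{k+\alpha}\Bigr)\E g(\gamma_{k+\alpha}).
\end{equation}
The terms $1$ alone add up to $\E g(|z_1|^2)$. Second, weight the law by $\cO_{1,1}$ and condition on $z_1=\lambda$. Then $z_2,\dots,z_N$ form the orthogonal polynomial ensemble of the weight $(1+|z-\lambda|^2)W(z)$. Its intensity is
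\[
\varrho_\lambda(z)=(1+|z-\lambda|^2)W(z)\sup\bigl\{|p(z)|^2:\ \deg p\le N-2,\ \|p\|_W^2+\|(\cdot-\lambda)p\|_W^2\le1\bigr\},
\]
where $\|\cdot\|_W$ is the norm of $L^2(W)$. It follows that
\begin{equation}\label{wint}
\varrho_\lambda\le\varrho,\qquad
\varrho_\lambda(z)\le(1+|z-\lambda|^2)W(z)\sum_{k=1}^{N-1}\frac{k^2\max(|z|,|\lambda|)^{2k-2}}{\pi\Gamma(k+\alpha+1)} .
\end{equation}
For the first bound, apply $|q|^2W\le\varrho\|q\|_W^2$ to $q=p$ and $q=(\cdot-\lambda)p$. For the second, write $(z-\lambda)p(z)=\sum_k q_k(z^k-\lambda^k)$ and use the Cauchy--Schwarz inequality.

\subsection{The dynamics}
We consider the stationary solution of
\begin{equation}\label{sde}
dA_t=dB_t-\tfrac12\bigl(A_t-\alpha(A_t^*)^{-1}\bigr)dt,
\end{equation}
where $B$ has independent standard complex Brownian entries. This is the Langevin dynamics of IGinUE. For integer $\alpha$, the process $A_t^*A_t$ has the law of $G_t^*G_t$, with $G_t$ an $(N+\alpha)\times N$ Ornstein--Uhlenbeck matrix. The eigenvalues satisfy $d\langle z_i,\bar z_j\rangle=\cO_{i,j}\,dt$.

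Let $\Omega$ be the set of pairs $(A,\boldsymbol z)$, where $A$ is invertible with simple spectrum and $\boldsymbol z$ enumerates that spectrum. It is an $N!$-sheeted covering of an open set of matrices, and it inherits the Euclidean metric. The Dirichlet form of \eqref{sde}, with the eigenvalues followed by continuity, is the closure of
\[
\cE(F)=\tfrac14\E|\nabla F|^2,\qquad F\in C_c^\infty(\Omega).
\]
The excluded matrices form a complex hypersurface, which has zero capacity. Hence the process never leaves $\Omega$, and every locally Lipschitz $F\in L^2$ of finite energy lies in the domain of $\cE$.

We call $F$ \emph{invariant} if $F(UAU^*,\boldsymbol z)=F(A,\boldsymbol z)$ for unitary $U$. All functions of the labelled eigenvalues and overlaps are invariant. We put
\[
\gap(N,\alpha)=\inf\{\cE(F)/\Var F:\ F\text{ invariant and non-constant}\}.
\]
This is the best exponential rate of decay for the time correlations of invariant observables.

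\subsection{Winding of an eigenvalue}
Let $\theta_j(t)$ be the continuous argument of $z_j(t)$ with $\theta_j(0)\in[0,2\pi)$, and let $X_j(t)=\theta_j(t)-\theta_j(0)$. Although $\theta_j$ is multivalued on $\Omega$, its gradient is well defined, and $|\nabla\theta_j|^2=\cO_{j,j}/|z_j|^2$. By \eqref{mean},
\begin{equation}\label{Etheta}
\cE(\theta_1)\lesssim(1+\rho^2)/\alpha .
\end{equation}
The following lemma is standard, cf.\ \cite{KV,LZ}. Its proof applies to any conservative reversible diffusion on a Riemannian manifold and any angle of finite energy. Divergences are taken with respect to the stationary law.

\begin{lem}\label{wind}
Let $D=\inf\{\cE(\theta_1+F):F\in C_c^\infty(\Omega)\}$. For all $t>0$ and all such $F$,
\[
2Dt\le\E X_1(t)^2\le\Bigl(\sqrt{2t\,\cE(\theta_1+F)}+2\sqrt{\Var F}\Bigr)^2,\qquad
\E|X_1(t)|^3\lesssim t^{3/2}\,\E|\nabla\theta_1|^3 .
\]
In particular, $\sigma^2:=\lim_{t\to\infty}t^{-1}\E X_1(t)^2$ exists and equals $2D$.
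\end{lem}

\begin{proof}
For square integrable vector fields put $\cE(Z,Z')=\frac14\E[Z\cdot Z']$. For smooth $Z$, let $S^Z$ be its Stratonovich integral along the path on $[0,t]$. Then $S^Z=M^Z+\frac14\int_0^t\dv Z\,ds$, where the martingale parts satisfy $\E[M^ZM^{Z'}]=2t\,\cE(Z,Z')$. Let $\widehat M^Z$ be the martingale part for the reversed path. Since $S^Z$ is odd under time reversal, $S^Z=\frac12(M^Z-\widehat M^Z)$. Taking $Z=\nabla(\theta_1+F)$ gives the second moment bound. The Burkholder--Davis--Gundy inequality and stationarity give the third moment bound.

Now let $Z$ be the component of $\nabla\theta_1$ orthogonal to all $\nabla F$. It is weakly closed and divergence-free, hence smooth, and $\cE(Z,Z)=\cE(Z,\nabla\theta_1)=D$. As $\dv Z=0$, we have $\widehat M^Z=-M^Z$. Thus $\E[X_1(t)M^Z]=2Dt=\E(M^Z)^2$, and the lower bound follows.
\end{proof}

Unitary conjugations and the rotations $(A,\boldsymbol z)\mapsto(e^{i\phi}A,e^{i\phi}\boldsymbol z)$ preserve the metric, the law and $d\theta_1$. By averaging, the infimum $D$ may therefore be taken over functions invariant under both.

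\section{Main results}\label{s3}
Our first result gives the time needed to forget the labelling of the whole spectrum.

\begin{thm}\label{Tgap}
For every $\rho_0>0$ there are $c,C,\alpha_0>0$ such that, if $N\ge3$, $\alpha\ge\alpha_0$ and $\rho\le\rho_0$, then
\[
c\,\frac{\rho^3}{N^2}\le\gap(N,\alpha)\le C\,\frac{\rho^3}{N^2}.
\]
The lower bound also holds for $N=2$.
\end{thm}

\begin{rem}[Comparison with unlabelled eigenvalues]
For invariant observables which ignore the labels, the gap is of order $N/(N+\alpha)\asymp\rho^2/N$. This follows from Lemma~\ref{base} and the test function $\Tr A$. The labels are thus slower by a factor $N/\rho$. The order $\rho^3/N^2$ is that of $N$ cards on a cycle whose neighbours are swapped at rate $\rho^3$.
\end{rem}

For $\alpha\ge N$ the annulus has radius of order $a$, so $\alpha\sigma^2$ measures self-diffusion in arc length.

\begin{thm}\label{Tdiff}
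For all $\alpha\ge N\ge2$, with absolute constants,
\[
\alpha\sigma^2\asymp\frac1N+\rho+\rho^2 .
\]
Moreover, $\sigma^2t\le\E X_1(t)^2\lesssim(1+\rho^2)t/\alpha$ for every $t>0$.
\end{thm}

\begin{rem}[Three regimes]
For $N\le\alpha\ll N^2$, the constant $\alpha\sigma^2$ has the order $\rho^2$ of the mean overlap. For $N^2\ll\alpha\ll N^4$ it has order $\rho$, which corresponds to jumps of one spacing $1/\rho$ at rate $\rho^3$. The rigid rotation of the spectrum, the only mechanism present in Dyson's model, dominates only for $\alpha\gg N^4$.
\end{rem}

Next we take the scaling limit. The regime $\alpha=N^2/\rho_*^2-N/2$ of \cite{Noda} is included.

\begin{thm}\label{Tlimit}
Let $N\to\infty$ with $\rho\to\rho_*\in(0,\infty)$, and fix $k$. Then $\sigma^{-2}\asymp N^2$, and
\[
\bigl(\theta_1(\tau/\sigma^2),\dots,\theta_k(\tau/\sigma^2)\bigr)_{\tau\ge0}
\]
converges in law in $C([0,\infty),\R^k)$ to $k$ independent standard Brownian motions, each started uniformly on $[0,2\pi)$.
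\end{thm}

Our last result does not involve a Gaussian weight. Let $\Delta_U$ be the Laplacian on $\mathrm U(N)$ for the Hilbert--Schmidt metric.

\begin{thm}\label{Tuniv}
Let $N\ge2$, and let $U_t$ be the stationary Brownian motion with generator $\Delta_U/(2N)$. For Lebesgue-almost every positive diagonal matrix $\Sigma$, the mean overlap $\overline\cO=\E\cO_{1,1}$ of $U_0\Sigma$ lies in $(1,\infty)$, and the winding of a uniformly chosen eigenvalue of $U_t\Sigma$ satisfies
\[
\frac{\overline\cO-1}{2N}\,t\le\E X_1(t)^2\le\frac{\overline\cO+1}{2N}\,t\qquad\text{for all }t>0 .
\]
\end{thm}

Whenever $\overline\cO\to\infty$, this gives the exact asymptotics of the mean square displacement, uniformly in time.

\section{Spectral gap: Proof of Theorem~\ref{Tgap}}\label{s4}
In Sections~\ref{s41}--\ref{s44}, $\rho\le\rho_0$, $\alpha$ is large, and constants may depend on $\rho_0$. We prove inequalities for $F\in C_c^\infty(\Omega)$. They extend to the domain of $\cE$ by density.

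\subsection{Two reductions}\label{s41}
\begin{lem}\label{base}
If $G$ is invariant and depends only on $A$, then $\Var G\lesssim(1+\alpha/N)\,\cE(G)$.
\end{lem}

\begin{proof}
By invariance we may take $A=U\operatorname{diag}(s)$, with $U$ Haar distributed and independent of the singular values $s_1>\dots>s_N$. These have density proportional to $\prod_{i<j}(s_i^2-s_j^2)^2\prod_i s_i^{2\alpha+1}e^{-s_i^2}$. This is a log-concave multiple of a Gaussian on a convex cone, so $\Var H(s)\le\E|\nabla H|^2$ by the Brascamp--Lieb inequality.

Put $H_1=\E[G|s]$ and $H_2=\Var(G|s)^{1/2}$. Both satisfy $|\nabla H_l|^2\le\E[|\nabla G|^2|s]$. The operator $\Delta_U$ has gap $N$, so $H_2^2\le N^{-1}s_1^2\,\E[|\nabla G|^2|s]$. Therefore
\[
\Var G=\Var H_1+\Var H_2+(\E H_2)^2\le(2+N^{-1}\E s_1^2)\,\E|\nabla G|^2 .
\]
Finally $\E s_1^2\lesssim N+\alpha$. Indeed, $s_1$ has the law of the norm of a bidiagonal matrix whose squared entries are Gamma variables of shape at most $N+\alpha$ \cite{DE}.
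\end{proof}

An invariant $F$ is a function of the Schur form. Put $f=\E[F|\boldsymbol z]$. The triangular matrices form a linear subspace, and the entries above the diagonal are Gaussian and independent of $\boldsymbol z$. The Gaussian Poincar\'e inequality and Jensen's inequality thus give
\begin{equation}\label{schur}
\E|F-f|^2\lesssim\cE(F),\qquad \E\sum_j|\nabla_{z_j}f|^2\lesssim\cE(F).
\end{equation}

\subsection{Exchange of two eigenvalues}
Write $z_j=ae^{\zeta_j/a}$, with $\zeta_j=x_j+iy_j$ on the cylinder $\C/2\pi ia\Z$. The intensity of the $\zeta_j$ is $\frac{\rho}{2\pi}\nu(dx)\,dy$, where $\nu$ is the law of $\frac a2\log(\gamma_{k+\alpha}/\alpha)$ with $k$ uniform on $\{1,\dots,N\}$. Chernoff's bound gives
\begin{equation}\label{tail}
\nu(|x|>b)\lesssim e^{-cb^2},\qquad 0\le b\le a .
\end{equation}
So the event $\cG=\{\max_j|x_j|\le a\}$ has probability at least $1/2$.

For $i\ne j$, choose lifts to $\C$ with $|\im(\zeta_i-\zeta_j)|<\pi a$ and write
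\[
\zeta_i=\zeta_0+w,\qquad\zeta_j=\zeta_0-w,\qquad w=u+iv .
\]
Let $\zeta_0+\omega$ run over all lifts of the other $N-2$ points. We call $\{i,j\}$ an \emph{edge} if $|\omega|\ge|w|$ for every $\omega$. This defines the Gabriel graph \cite{GS} of the spectrum. If $\{i,j\}$ is not an edge, then $d(i,l)^2+d(l,j)^2<d(i,j)^2$ for some $l$, where $d$ is the distance on the cylinder. By induction on the distance,
\begin{equation}\label{conn}
\text{any $i,j$ are joined by a path of edges with }\textstyle\sum_e d(e)^2\le d(i,j)^2 .
\end{equation}
We give each edge a resistance $r_e$ by
\[
\Lambda=\exp\Bigl(700\sum_\omega\frac{|w|^2}{|w|^2+|\omega|^2}\Bigr),\qquad
r_e=\rho^{-3}e^{|u|}(1+\rho|w|)^4\Lambda,\qquad R=\sum_er_e .
\]
Let $f^e$ denote $f$ evaluated with the labels at the two ends of $e$ interchanged.

\begin{prop}\label{link}
We have $\displaystyle\E\Bigl[\one_\cG\sum_e\frac{|f-f^e|^2}{r_e}\Bigr]\lesssim\E\sum_j|\nabla_{z_j}f|^2$.
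\end{prop}

\begin{proof}
Fix $i,j$, the midpoint $\zeta_0$ and the other points. Regard $f$ and the joint density $p$ of the $\zeta_l$ as functions of $w$ in the strip $|v|<\pi a/2$. Put
\[
n(w)=1+\#\{\omega:|\omega|\le3|w|\},\qquad
\Phi(w)=n(w)^{-2}p(w)\bigl(|\nabla_{z_i}f|^2+|\nabla_{z_j}f|^2\bigr).
\]
If $j$ is the $l$-th nearest neighbour of $i$, then $n\ge l$. So in every configuration the sum of $n^{-2}$ over $j$ is at most $2$. It therefore suffices to prove
\begin{equation}\label{goal}
\int p(w)\frac{|f(w)-f(-w)|^2}{r_e}\,d^2w\lesssim\int\Phi(w)\,d^2w,
\end{equation}
where on the left $w$ is such that $\cG$ holds and $e=\{i,j\}$ is an edge. In particular $|u|\le a$.

\emph{Step 1: the density along a path.} Call $w'=u'+iv'$ \emph{accessible} if it lies in the strip, $|u'|\le\max(|u|,2)$, and $w'$ or $-w'$ lies in the convex hull of $w$ and the disc $\{|\cdot|\le|w|/3\}$. We claim that for such $w'$,
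\begin{equation}\label{access}
p(w)\,|w'|^2\,|\nabla f(w')|^2\lesssim\Lambda\,|w|^2\,\Phi(w').
\end{equation}
By \eqref{jpdf} and the product formula for $\sinh$, the density $p(w)$ is a constant multiple of
\[
|\sinh(w/a)|^2\,e^{-q(u)}\prod_\omega\Bigl|1-\frac{w^2}{\omega^2}\Bigr|^2,\qquad
q(u)=2\alpha e^{2\re\zeta_0/a}\cosh(2u/a).
\]
In our range $|\sinh(w/a)|\asymp|w|/a$, and likewise for $w'$. The function $q$ is even and convex with $q(2)-q(0)\lesssim1$, so $q(u')\le q(u)+C$.

For the product, we may assume by evenness that $w'$ itself lies in the convex hull. Then $|w-w'|\le2(|w|-|w'|)$, since this inequality defines a convex set containing $w$ and the disc. As $|\omega|\ge|w|$, we get $|\omega\mp w|\le3|\omega\mp w'|$. So each factor of the product at $w$ is at most $81$ times the factor at $w'$. For $|\omega|\ge2|w|$ the ratio is also at most $1+8|w/\omega|^2$. In all cases it is at most $\exp(640|w|^2/(|w|^2+|\omega|^2))$. Next, $n(w')^2\le n(w)^2\le4^{n(w)-1}$ is absorbed by the remaining part of $\Lambda$. Finally $|dz/d\zeta|=e^{x/a}\lesssim1$ at $\zeta_0\pm w'$. This proves \eqref{access}.

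We also note that
\begin{equation}\label{wt}
\frac{\Lambda|w|^2}{r_e}\le\frac{\rho\,e^{-|u|}}{(1+\rho|v|)^2}.
\end{equation}

\emph{Step 2: the case $|v|<10(1+|u|)$.} Let $\Gamma$ be the broken line from $1$ through $i/20$ to $-1$. All points $wg$ with $g\in\Gamma$ are accessible, and $|g|\asymp1$. By \eqref{access} and \eqref{wt},
\[
p(w)\frac{|f(w)-f(-w)|^2}{r_e}\lesssim\int_\Gamma\Phi(wg)\,|dg| .
\]
We integrate in $w$ and substitute $w'=wg$ to obtain \eqref{goal} on this region.

\emph{Step 3: the case $|v|\ge10(1+|u|)$.} We join both $w$ and $-w$ to a point $\beta$, uniform in the real interval $[1,2]$. By symmetry it is enough to estimate $f(w)-f(\beta)$. The segment $[\beta,w]$ is accessible, and its line stays at distance at least $1/2$ from $0$. Hence $\int|w'|^{-2}|dw'|\le2\pi$ along it. The Cauchy--Schwarz inequality, \eqref{access} and \eqref{wt} give
\[
p(w)\frac{|f(w)-f(\beta)|^2}{r_e}\lesssim\frac{\rho\,e^{-|u|}}{(1+\rho|v|)^2}
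\Bigl|\int_0^v\Phi\Bigl(\frac{v'}{v}u+\Bigl(1-\frac{v'}{v}\Bigr)\beta+iv'\Bigr)dv'\Bigr| .
\]
For $\lambda\in[0,1]$, the image of $e^{-|u|}du\,d\beta$ under $\lambda u+(1-\lambda)\beta$ has density at most $4$, because one of $\lambda$ and $1-\lambda$ is at least $1/2$. Also $\int\rho(1+\rho|v|)^{-2}dv=2$. Integrating in $u$, $\beta$ and $v$ completes the proof of \eqref{goal}.
\end{proof}

\subsection{The total resistance}
Given two of the eigenvalues, the others form a determinantal process. Its kernel is the projection onto the polynomials of degree less than $N$ that vanish at the two points \cite{ST}. We call it the Palm process. Its intensity is at most that of the original process.

\begin{lem}\label{hole}
Consider a sector of angle $2\pi L/N$. For every $K$, the probability that it is empty is at most $C_Ke^{-KL}$, both for the eigenvalues and for any Palm process.
\end{lem}

\begin{proof}
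Let $I$ be the arc of the sector, and let $c_m=\frac1{2\pi}\int_Ie^{im\theta}d\theta$. Compress the indicator of the sector to the polynomials of degree less than $N$ in $L^2(W)$. In the basis of normalised monomials, this gives the matrix
\[
T_{kl}=b_{kl}\,c_{k-l},\qquad
b_{kl}^2=\frac{\Gamma(\frac{k+l}2+\alpha+1)^2}{\Gamma(k+\alpha+1)\Gamma(l+\alpha+1)}\ge1-\frac{(k-l)^2}{4\alpha}.
\]
The inequality holds because $(\log\Gamma)''\le1/\alpha$ on $[\alpha+1,\infty)$. We have $\Tr T=L$, and since $|c_m|\le\min(L/N,1/|m|)$,
\[
V:=\Tr(T-T^2)\le\sum_{m\in\Z}\min(|m|,N)|c_m|^2+\rho^2\lesssim\log(2+L).
\]
Let $t_1\ge\dots\ge t_n$ be the eigenvalues of $T$ in $[\frac12,1]$. Then $n\ge L-2V$ and $\sum_{l\le n}(1-t_l)\le2V$. The probability in question is $\det(1-T')$, where $T'$ is $T$ or a compression of $T$ of codimension two. For large $L$, interlacing and the arithmetic-geometric mean inequality bound it by
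\[
\prod_{l=3}^n(1-t_l)\le\Bigl(\frac{2V}{n-2}\Bigr)^{n-2},
\]
which decays faster than any exponential in $L$.
\end{proof}

\begin{prop}\label{resist}
We have $\E[\one_\cG R]\lesssim N\rho^{-3}$.
\end{prop}

\begin{proof}
Fix $\zeta_1,\zeta_2$ with $|x_1|,|x_2|\le a$, so that $|w|\le2a$, and consider the Palm process. The contribution of one point and its lifts to $\log\Lambda$ is at most a bounded function of its coordinate $y$, whose integral over a period is $700\pi|w|$. By \eqref{dpp}, $\E\Lambda^2\le e^{C\rho|w|}$.

Suppose that $|\re\zeta_0|\le|w|/4$. If $\{1,2\}$ is an edge, then every other point with $|y-\im\zeta_0|\le|w|/2$ has $|x|>|w|/4$. By Lemma~\ref{hole} and \eqref{tail}, for every $K$ this has probability at most
\[
C_Ke^{-K\rho|w|}+C\rho|w|e^{-c|w|^2}\le C_K'e^{-K\rho|w|}.
\]
If $|\re\zeta_0|>|w|/4$, we use instead $1\le e^{4K\rho_0|\re\zeta_0|}e^{-K\rho|w|}$. Taking $K$ large and applying the Cauchy--Schwarz inequality, we find in both cases
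\[
\E\bigl[r_{\{1,2\}}\one_{\mathrm{edge}}\bigm|\zeta_1,\zeta_2\bigr]\lesssim\rho^{-3}e^{C(|x_1|+|x_2|)}e^{-\rho|v|}.
\]
The two-point intensity is at most the product of the one-point intensities. The integrals over $x_1,x_2$ are bounded by \eqref{tail}. The integrals over $y_1,y_2$ give $O(N)$.
\end{proof}

\subsection{The lower bound}\label{s44}
For fixed $A$, let $\E_A$ and $\Var_A$ refer to the uniform choice among the $N!$ labellings. Let $F$ be invariant, and put $G=(\Var_AF)^{1/2}$. Both $\E_AF$ and $G$ depend only on $A$ and have energy at most $\cE(F)$. Since $\P(\cG)\ge1/2$, we have $\E G^2\lesssim\Var G+(\E[\one_\cG G])^2$. Lemma~\ref{base} and \eqref{schur} yield
\begin{equation}\label{red}
\Var F=\Var(\E_AF)+\E G^2\lesssim\frac\alpha N\cE(F)+\Bigl(\E\bigl[\one_\cG(\Var_Af)^{1/2}\bigr]\Bigr)^2 .
\end{equation}

The graph is connected by \eqref{conn}. Hence any function $\phi$ on its vertices satisfies
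\[
(\max\phi-\min\phi)^2\le R\sum_{e=\{i,j\}}\frac{|\phi_i-\phi_j|^2}{r_e},
\]
and the random walk with rates $1/r_e$ has gap at least $1/(NR)$. The theorem of Caputo, Liggett and Richthammer \cite{CLR} states that, on any finite weighted graph, the interchange process has the same gap as the random walk. Thus
\[
\Var_Af\le NR\;\E_A\sum_e\frac{|f-f^e|^2}{r_e}.
\]
We insert this in \eqref{red} and use the Cauchy--Schwarz inequality, Propositions~\ref{link} and \ref{resist}, and \eqref{schur}. The result is
\[
\Var F\lesssim\Bigl(\frac N{\rho^2}+\frac{N^2}{\rho^3}\Bigr)\cE(F)\lesssim\frac{N^2}{\rho^3}\,\cE(F).
\]

\subsection{The upper bound}
Let $\eta$ be the continuous $2\pi$-periodic function that equals $\phi-\pi$ for $\phi\in[1/a,2\pi-1/a]$ and is linear on $[-1/a,1/a]$. We use the smoothed ranks
\[
h_i=\theta_i+\frac1N\sum_{j\ne i}\eta(\theta_j-\theta_i).
\]
Write $j\sim i$ if $j\ne i$ and the two angles are within $1/a$ on the circle. Then
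\begin{equation}\label{gradh}
\nabla h_i=\frac1N\nabla\arg\det A+Z_i,\qquad Z_i=\frac\pi\rho\sum_{j\sim i}(\nabla\theta_i-\nabla\theta_j).
\end{equation}
Let $n_i$ be the number of other angles within $2/a$ of $\theta_i$.

\begin{lem}\label{close}
If $N\ge2$ and $\rho\le1$, then $\P(n_1\ge1)\lesssim\rho^3$ and $\E|Z_1|^2\lesssim\rho^3/N^2$, with absolute constants.
\end{lem}

\begin{proof}
Let $m$ be the mean of $n_1$ under the overlap-weighted law, given $|z_1|^2=b$. We integrate the second bound in \eqref{wint} over a sector of angle $4/a$ and use $\Gamma(k+\alpha+1)\ge\alpha^k\Gamma(\alpha+1)$. With $\gamma=\gamma_{\alpha+1}$, this gives
\[
m\lesssim\rho^3J(b),\qquad
J(b)=\E\Bigl[\max\Bigl(1,\frac\gamma\alpha,\frac b\alpha\Bigr)^N\Bigl(1+(\sqrt\gamma-\sqrt b)^2+\frac{\sqrt{\gamma b}}\alpha\Bigr)\Bigr].
\]
For $1\le k\le N\le a$, every moment of $(\gamma_{k+\alpha}/\alpha)^N$ and of $\sqrt{\gamma_{k+\alpha}}-a$ is bounded, and so is $\E(\alpha/\gamma_{k+\alpha})^2$. Hence \eqref{dpp} and \eqref{mean} give
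\[
\E\bigl[\cO_{1,1}\,n_1^2\,(1+\alpha|z_1|^{-2})\bigr]\lesssim\rho^3 .
\]
As $\cO_{1,1}\ge1$, the first claim follows. If $j\sim i$, the number of $l\sim i$ is at most $\min(n_i,n_j)$. So $\sum_i|Z_i|^2\lesssim\rho^{-2}\sum_in_i^2|\nabla\theta_i|^2$, and $\E|Z_1|^2\lesssim\rho/\alpha=\rho^3/N^2$.
\end{proof}

Take $F=\sin(h_1-h_2)$. It has mean zero by exchangeability, and $\cE(F)\lesssim\rho^3/N^2$ by \eqref{gradh} and Lemma~\ref{close}. If $n_1=n_2=0$, then $h_1-h_2=2\pi l/N$ modulo $2\pi$, where $l$ is the difference of the angular ranks. Modulo $N$, this difference is uniform on $\{1,\dots,N-1\}$. For $N\ge3$ we get $\Var F\ge\frac12-C\rho^3$. This proves the upper bound for $\rho$ below an absolute constant. For the remaining $\rho\le\rho_0$, the test function $e^{i\theta_1}$ and \eqref{Etheta} give $\gap\lesssim1/\alpha\asymp\rho^3/N^2$. The proof of Theorem~\ref{Tgap} is complete.\qed

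\section{Self-diffusion: Proofs of Theorems~\ref{Tdiff} and \ref{Tuniv}}\label{s5}
\subsection{A divergence-free field}
For Hermitian $H$, let $\partial_H$ be the derivative along $e^{itH}A$. A field $\xi$ of Hermitian matrices on $\Omega$ defines the vector field $i\xi A$. For any law invariant under left multiplication by unitaries, its divergence is
\[
\dv\xi=\sum_b\Tr(H_b\,\partial_{H_b}\xi),
\]
where $(H_b)$ is an orthonormal basis of the Hermitian matrices. Write $P=P_1$, and let $\Pi$ be the \emph{orthogonal} projection onto the right eigenvector of $z_1$.

\begin{lem}\label{flow}
The field $\xi=\frac12(P+P^*)-\Pi$ satisfies
\[
\dv\xi=0,\qquad\partial_\xi\theta_1=\Tr\xi^2=\tfrac12(\cO_{1,1}-1).
\]
Moreover, $\sum_b(\partial_{H_b}\theta_1)^2=\frac12(\cO_{1,1}+1)$.
\end{lem}

\begin{proof}
Put $S=\sum_{j\ge2}P_j/(z_1-z_j)$. First-order perturbation theory gives $\partial_Hz_1=iz_1\Tr HP$ and
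\[
\partial_HP=i(SHAP+PHAS),\qquad\partial_H\Pi=Y+Y^*,\quad Y=i(1-\Pi)SHA\Pi .
\]
We use $\sum_b\Tr(H_bMH_bM')=\Tr M\Tr M'$ and $S\Pi=0$ to obtain
\[
\dv\frac{P+P^*}2=\re\sum_{j\ge2}i\,\frac{z_1+z_j}{z_1-z_j},\qquad
\dv\Pi=\re\sum_{j\ge2}\frac{2iz_1}{z_1-z_j}.
\]
Corresponding terms differ by $i$, so the real parts agree. The other identities follow from $\partial_H\theta_1=\frac12\Tr H(P+P^*)$, $\Tr PP^*=\cO_{1,1}$ and $\Tr P^2=\Tr\Pi P=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tuniv}]
The singular values of IGinUE have a positive density. By Fubini's theorem, for almost every $\Sigma$ we have $\overline\cO<\infty$, and the set of $U$ for which $U\Sigma$ has a multiple eigenvalue has zero capacity in $\mathrm U(N)$. Also $\overline\cO>1$, as $U\Sigma$ is almost surely not normal when $\Sigma$ is not scalar.

We apply Lemma~\ref{wind} to the form $\frac1{2N}\E\sum_b(\partial_{H_b}F)^2$. The choice $F=0$ gives the upper bound. Since $\xi$ is divergence-free, $\E\,\partial_\xi(\theta_1+F)=\frac12(\overline\cO-1)=\E\Tr\xi^2$ for every $F$. The Cauchy--Schwarz inequality then gives $2D\ge(\overline\cO-1)/(2N)$.
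\end{proof}

\subsection{Proof of Theorem~\ref{Tdiff}}
The bounds at finite time are Lemma~\ref{wind} and \eqref{Etheta}. It remains to estimate $D$.

\emph{Upper bound.} For $\rho\ge1$ we use \eqref{Etheta}. For $\rho\le1$ we use $h_1$, noting that $h_1-\theta_1$ lies in the domain of $\cE$. The inverse Laguerre matrix satisfies $\E|\nabla\arg\det A|^2=\E\Tr(A^*A)^{-1}=N/\alpha$. So \eqref{gradh} and Lemma~\ref{close} give $\alpha D\lesssim N^{-1}+\rho$.

\emph{Lower bound.} As above, every square integrable divergence-free field $Z$ gives
\[
4D\ge\frac{(\E[Z\cdot\nabla\theta_1])^2}{\E|Z|^2}.
\]
The rotation $Z=iA$ has $Z\cdot\nabla\theta_1=1$ and $\E|Z|^2=N(N+\alpha)$. Thus $\alpha D\gtrsim1/N$.

Next take $Z=i\xi A$. Let $(z_1,b^*)$ be the first row of the Schur form, and let $T'$ be its lower right block. In this basis $P$ has first row $(1,y^*)$, where $y^*=b^*(z_1-T')^{-1}$, and its other rows vanish. Hence $|y|^2=\cO_{1,1}-1$ and
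\[
4|Z|^2=|z_1y^*-b^*|^2+|y|^2(|z_1|^2+|b|^2)\le3|z_1|^2|y|^2+2|b|^2+|y|^2|b|^2 .
\]
The vector $b$ is standard Gaussian in $\C^{N-1}$ and independent of $(z_1,T')$, so $\E[|y|^2|b|^2]=N\E|y|^2$. By \eqref{mean}, $\E[|z_1|^2|y|^2]=(N^2-1)/6$, and $\E|y|^2\asymp\rho^2$ for $\alpha\ge N$. Therefore $\E|Z|^2\lesssim N^2$, and $\alpha D\gtrsim\alpha\rho^4/N^2=\rho^2$.

Finally, let $F$ be invariant under conjugations and rotations. Then $e^{i(\theta_1+F)}$ has mean $0$, variance $1$ and energy $\cE(\theta_1+F)$. Hence $D\ge\gap(N,\alpha)$. For $\rho$ below an absolute constant, Theorem~\ref{Tgap} with $\rho_0=1$ gives $\alpha D\gtrsim\rho$. For larger $\rho$ we have $\rho\lesssim\rho^2$.\qed

\section{Scaling limit: Proof of Theorem~\ref{Tlimit}}\label{s6}
Constants may now depend on $\rho_*$. We have $\alpha\asymp N^2$, and $\sigma^{-2}\asymp N^2$ by Theorem~\ref{Tdiff}.

\subsection{Tightness}
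For a standard exponential variable $E$ and $d>0$,
\[
\E(1+E/d^2)^{3/2}\le(1+d^{-2})(1+g(d)),\qquad g(d)=\frac C{d(1+d)} .
\]
By \eqref{prod}, \eqref{dpp} and the first bound in \eqref{wint},
\[
\E[\cO_{1,1}^{3/2}|z_1]\le\E[\cO_{1,1}|z_1]\exp\int g(|z-z_1|)\varrho(z)\,d^2z .
\]
The integral is bounded uniformly in $z_1$. Indeed $\varrho\le1/\pi$, and by rotation invariance and \eqref{tail}, every disc of radius $b\ge1$ has $\varrho$-mass $O(b)$. With \eqref{mean} we get $\E|\nabla\theta_1|^3\lesssim N^{-3}$.

If $F$ is invariant and $\cE(\theta_1+F)\le\cE(\theta_1)$, then $\cE(F)\lesssim N^{-2}$, so $\Var F\lesssim1$ by Theorem~\ref{Tgap}. Lemma~\ref{wind} now gives
\begin{equation}\label{mom}
\tau\le\E X_1(\tau/\sigma^2)^2\le(\sqrt\tau+C)^2,\qquad\E|X_1(\tau/\sigma^2)|^3\lesssim\tau^{3/2}.
\end{equation}
Tightness follows from Kolmogorov's criterion, and second moments pass to the limit.

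The sum $\sum_jX_j(t)$ is the winding of $\det A$. By Lemma~\ref{wind} its second moment is at most $tN/(2\alpha)$. By exchangeability, for fixed $\tau$,
\begin{equation}\label{cov}
\E[X_1(\tau/\sigma^2)X_2(\tau/\sigma^2)]=O(1/N).
\end{equation}

\subsection{Slow observables depend only on the angles}
By Lemma~\ref{base} and \eqref{Etheta}, $N^{-1}\sum_je^{im\theta_j}\to0$ in $L^2$ for $m\ne0$. So the angles equidistribute, and $(\theta_1,\dots,\theta_k)$ tends in law to the uniform distribution. The density of $(\theta_1,\theta_2)$ is at most twice the uniform one.

\begin{lem}\label{slow}
Let $F=F_N$ be invariant functions of $(A,z_1,z_2)$ with $|F|\le1$ and $\cE(F)=O(N^{-2})$. Along a subsequence, $\E|F-g(\theta_1,\theta_2)|\to0$ for a bounded function $g$ on the torus.
\end{lem}

\begin{proof}
Write $F_{ij}=F(A,z_i,z_j)$, and define $f_{ij}$ in the same way from $f=\E[F|\boldsymbol z]$. Fix a small $\varepsilon>0$. We first show that, with distances taken on the circle,
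\begin{equation}\label{equi}
\E\bigl[\one_{|\theta_1-\theta_3|\le\varepsilon}\,|F_{12}-F_{32}|\bigr]\lesssim\varepsilon^{3/2}+o(1).
\end{equation}
By \eqref{schur} we may replace $F$ by $f$. With probability tending to one, $\cG$ holds and every arc of length $\varepsilon$ contains $O(\varepsilon N)$ angles. By \eqref{tail} and Lemma~\ref{hole}, we may also assume that points consecutive in angle are within distance $O(N^{1/8})$ on the cylinder. By \eqref{conn}, such points are joined by a path of length $O(N^{5/8})=o(a)$.

So if $|\theta_1-\theta_3|\le\varepsilon$, the vertices $1$ and $3$ are joined by a path whose angles stay within $2\varepsilon$ of $\theta_1$. The case $|\theta_2-\theta_1|\le2\varepsilon$ contributes $O(\varepsilon^2)$ to \eqref{equi}. Otherwise the path avoids the vertex $2$, and
\[
|f_{12}-f_{32}|^2\le R_1\cD,\qquad\cD=\sum_{e=\{i,j\}\not\ni2}\frac{|f_{i2}-f_{j2}|^2}{r_e},
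\]
where $R_1$ is the total resistance of the edges within angle $2\varepsilon$ of $\theta_1$. Averaging over the position of label $3$ gives a factor $O(\varepsilon)$. The average of $R_1$ over the position of label $1$ is $O(\varepsilon R)$. Proposition~\ref{link}, restricted to the edges at label $1$, gives $\E[\one_\cG\cD]\lesssim N\cE(F)\lesssim1/N$. Now \eqref{equi} follows from Proposition~\ref{resist} and the Cauchy--Schwarz inequality. The same bound holds for the second label.

Let $\kappa\ge0$ be a smooth function on the circle with mean $1$, support in $[-\varepsilon,\varepsilon]$, and $\kappa\lesssim1/\varepsilon$. Put
\[
F^\varepsilon=\frac1{N(N-1)}\sum_{i\ne j}\kappa(\theta_1-\theta_i)\kappa(\theta_2-\theta_j)F_{ij}
=\sum_{m,n}\widehat\kappa_m\widehat\kappa_n\,b_{mn}\,e^{im\theta_1+in\theta_2},
\]where $b_{mn}=\E_A[Fe^{-im\theta_1-in\theta_2}]$. By equidistribution and \eqref{equi}, applied to one label at a time, $\E|F-F^\varepsilon|\lesssim\varepsilon^{1/2}+o(1)$. Each $b_{mn}$ depends only on $A$ and has energy $O(N^{-2})$, so its variance tends to zero by Lemma~\ref{base}. Choose a subsequence along which all $\E b_{mn}$ converge. Then $\E|F^\varepsilon-g^\varepsilon(\theta_1,\theta_2)|\to0$ for a continuous function $g^\varepsilon$. The $g^\varepsilon$ are Cauchy in $L^1$ as $\varepsilon\to0$, and their limit is the required $g$.
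\end{proof}

\subsection{Identification of the limit}
We may assume $k\ge2$. Let $\vartheta=(\vartheta_1,\dots,\vartheta_k)$ be a subsequential limit, with natural filtration $(\cF_\tau)$. Let $\phi=e^{im\theta_1+in\theta_2}$, and let $F$ be the conditional expectation of $\phi$ at time $\tau/\sigma^2$, given the initial point in $\Omega$. By the spectral theorem, $\cE(F)\le\cE(\phi)=O(N^{-2})$. So Lemma~\ref{slow} applies, and we call the limit $T_\tau\phi$. A diagonal argument over rational $\tau$ and continuity of the paths give
\begin{equation}\label{markov}
\E\bigl[\phi(\vartheta(s+\tau))\bigm|\cF_s\bigr]=(T_\tau\phi)(\vartheta_1(s),\vartheta_2(s))\qquad\text{for all }s,\tau\ge0 .
\end{equation}
The operators $T_\tau$ commute with simultaneous rotations.

If $n=0$, then $F$ does not depend on label $2$, and by equidistribution $T_\tau\phi$ does not depend on $\theta_2$. Hence $T_\tau e^{im\theta_1}$ is a constant multiple of $e^{im\theta_1}$. The increments of $\vartheta_1$ modulo $2\pi$ are therefore stationary and independent of the past of $(\cF_\tau)$. By continuity of the paths, so are the increments themselves. Thus $\vartheta_1$ is a Brownian motion with drift, and \eqref{mom} for large $\tau$ forces drift $0$ and variance $1$. The same holds for every $\vartheta_j$.

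It remains to show that $\langle\vartheta_1,\vartheta_2\rangle=0$. The difference $\delta=\vartheta_1-\vartheta_2$ is a continuous martingale, with $d\langle\delta\rangle=v_\tau\,d\tau$ and $0\le v_\tau\le4$. By \eqref{markov} and rotation invariance, $\delta$ modulo $2\pi$ is a stationary Markov process with uniform law. Its semigroup $T_\tau$ is strongly continuous on $L^2$ of the circle.

For $\phi=e^{i\delta}$, It\^o's formula gives $\|T_\tau\phi-\phi\|_2\le2\tau$. So $\phi$ lies in the domain of the generator. Comparing Dynkin's and It\^o's formulas shows that $v_\tau=v(\delta_\tau)$ for a function $v$ on the circle. Stationarity and It\^o's formula for $e^{im\delta}$ show that all Fourier coefficients of $v$ with $m\ne0$ vanish. Hence $v$ is constant, and $v=2$ by \eqref{cov}.

All cross variations thus vanish. By L\'evy's characterisation, $\vartheta$ is a $k$-dimensional Brownian motion, and its initial point is uniform.\qed

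\section{Concluding remarks}
We have determined the order of the relaxation time of the labels for bounded $\rho$ and the order of the self-diffusion constant for $\alpha\ge N$, and we have identified the motion of tagged eigenvalues in the weakly non-unitary regime. Some questions are left open. We have not shown that $\alpha\sigma^2$ converges when $\rho\to\rho_*$, which is why Theorem~\ref{Tlimit} is normalised by the finite-$N$ constant. We have not found the coefficient of $\rho$ in Theorem~\ref{Tdiff} as $\rho\to0$. Finally, for $\rho\to\infty$ the test function $z_1$ and \eqref{mean} give $\gap(N,\alpha)\lesssim N^2/(N+\alpha)^2$. We expect this to be sharp, but the reduction \eqref{schur} discards the large overlaps that a proof would have to use.

\end{document}
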